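# Regularity of spatially sparse supports in fractional Sobolev spaces of small order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shape of the support of local solutions of the spatially sparse optimization problem of Lentz and Wachsmuth. There, a bound $w\in H^s(\Omega)$ on the control is penalized by the $L^p$-pseudo-norm, and we allow all $p\in[0,1)$. We assume that the smooth part of the objective has a quadratic majorant in $L^2(I;H^{-1}(\Omega))$ whose linear term is locally Lipschitz in space. We prove that inside $\Omega\subset\mathbb R^d$ the boundary of $\{w>0\}$ is locally a $C^{1,\sigma}$-graph, with no singular points, if $d=2$ and $s\le 3/8$, or if $d=3$ and $s\le 1/10$. In higher dimensions, the singular set has dimension at most $d-3$ and $d-4$ in these two ranges of $s$. The same statements hold for minimizers of the fractional Alt–Phillips and thin one-phase functionals. The main step is a classification of homogeneous blow-up limits, which combines a second-order optimality condition with a calibration on the sphere.

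**AMS classification.** 49N60, 49K30, 35R35, 35R11

## 1. Introduction

This paper is concerned with the geometry of the region in which a spatially sparse control acts. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, $I=(0,T)$, and $U=L^2(I\times\Omega)$. Lentz and Wachsmuth [23] introduced the problem

$$\min_{u\in U,\ w\in W}\ f(u)+\frac\alpha2\|u\|_U^2+\frac\beta2\|w\|_W^2+\gamma\int_\Omega|w|^p\,dx \tag{1.1}$$

subject to

$$|u(t,x)|\le w(x)\quad\text{for a.a. }(t,x)\in I\times\Omega. \tag{1.2}$$

Here $\alpha,\beta,\gamma>0$, and $W$ is a fractional Sobolev space of order $s$. We admit $p\in[0,1)$ with $0^0:=0$, so the measure of the support is included as a cost.

The set $\{w>0\}$ is the actuator selected by the problem. The model contains no perimeter term. Moreover, it is intended for small $s$ (the computations in [23] use $s=0.1$), where $W$ contains the characteristic functions of very rough sets. It is therefore not clear that the selected actuator has a reasonable shape.

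Let $(\bar u,\bar w)$ be a local solution satisfying Assumption 3.1, which covers the tracking functionals of [23] and tracking for the heat equation. Put $\Sigma:=\Omega\cap\partial\{\bar w>0\}$. Our main result, Theorem 6.3, states the following for every $p\in[0,1)$:

- If $d=2$ and $s\le3/8$, or $d=3$ and $s\le1/10$, then $\Sigma$ is a $C^{1,\sigma}$-graph near **each** of its points. Cusps, corners, touching components and isolated zeros do not occur inside $\Omega$.
- In higher dimensions this holds outside a closed set of Hausdorff dimension at most $d-3$ if $s\le3/8$, and at most $d-4$ if $s\le1/10$.

The bounds on $s$ come from explicit estimates and are not claimed to be sharp. We do not treat the behaviour at $\partial\Omega$ or the spectral fractional norm.

Let us describe the related literature. Existence, first-order conditions and algorithms for $L^p$-problems in $H^s$ are studied in [4,5,22,23]. On small scales, (1.1) becomes the fractional version of the Alt–Phillips problem [2].

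For $p=0$ this is the thin one-phase problem [10]. Its flat free boundaries are regular [14,16], and its singular set has dimension at most $d-3$ [15,17]. Axially symmetric stable cones are flat for $d\le5$ [19]. For $p\in(0,1)$, Yang [27] proved optimal regularity and nondegeneracy. Wu [26] proved homogeneity of blow-ups and, for $p$ close to $0$, regularity of flat free boundaries.

For the local energy $s=1$, singularities in $\mathbb R^3$ were excluded by Caffarelli, Jerison and Kenig [9] for $p=0$, and recently by Fernández-Real [18] for $0<p\le2/3$. To our knowledge, no such result was available in $\mathbb R^3$ for any $s<1$, even for $p=0$. Corollary 6.4 provides one for $s\le1/10$.

Our proof starts from a second-order condition that involves only the measure $D\bar w$. For a homogeneous blow-up limit $w$ we use the test function $|\nabla w|-e\cdot\nabla w$, where $e$ is the mean direction of $\nabla w$. This leaves a singular integral on the sphere to be estimated, which is done with an explicit vector field that annihilates gradients. No smoothness or symmetry of the cone is required.

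Several ingredients are adapted from earlier work. Testing with $|\nabla w|$ goes back to Sternberg and Zumbrun [24], and critical radial weights are used for cones in [6,9,19]. The $BV$-estimate follows the idea of Cinti, Serra and Valdinoci [13], see also [7]. The passage from approximate to exact monotonicity is familiar from obstacle problems [11]. We carry it out by a De Giorgi iteration that exploits the interaction of positive and negative parts, as in [8].

Section 2 collects facts on fractional Sobolev spaces, and Section 3 derives the optimality condition. Blow-up limits are studied in Section 4, and the homogeneous ones are classified in Section 5. Section 6 contains the regularity theorem.

### Notation

Throughout, $0<s<1/2$ and

$$\kappa:=\frac{2s}{2-p}\in[s,2s),\qquad k:=k(x,y):=|x-y|^{-d-2s}.$$

In double integrals, a prime denotes evaluation at the second point, as in $\varphi=\varphi(x)$, $\varphi'=\varphi(y)$. The positive and negative parts $a^\pm$ are both non-negative. For $w\in BV_{\rm loc}$ we write

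$$Dw=n\mu\quad\text{with }\mu=|Dw|,\ |n|=1,\qquad \nu_e^\pm:=(e\cdot Dw)^\pm\quad\text{for }e\in\mathbb R^d .$$

## 2. Fractional Sobolev spaces

Let $W$ be one of the spaces $H^s(\Omega)$, $H_0^s(\Omega)$, $\tilde H^s(\Omega)$, with

$$\|w\|_W^2=\int_\Omega w^2\,dx+\frac{c_{d,s}}2\iint(w-w')^2k\,dy\,dx .$$

The double integral is over $\Omega\times\Omega$ in the first two cases and over $\mathbb R^d\times\mathbb R^d$ in the third. Functions in $W$ are extended by zero. After multiplying the objective by a constant, we may assume $\beta c_{d,s}=1$. Define

$$\mathcal E(w,\zeta):=\frac12\iint_{\mathbb R^d\times\mathbb R^d}(w-w')(\zeta-\zeta')k=:\langle\mathcal Lw,\zeta\rangle .$$

There is $b\in C^\infty(\Omega)$ such that, for $\zeta\in H^s(\mathbb R^d)$ with compact support in $\Omega$,

$$\beta(w,\zeta)_W=\mathcal E(w,\zeta)+\int_\Omega bw\zeta\,dx. \tag{2.1}$$

For Lipschitz $\varphi$ with compact support, expanding the integrands gives

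$$\mathcal E(w\varphi,w\varphi)=\mathcal E(w,w\varphi^2)+\frac12\iint ww'(\varphi-\varphi')^2k. \tag{2.2}$$

We use the norm $\|z\|_{H^{-1}}^2=(z,(-\Delta)^{-1}z)$ with the Dirichlet Laplacian. Its Green function is non-negative and at most $C|x-y|^2k$.

The following interior results are standard, see [20]. They follow by writing $w$ locally as the Riesz potential of $\mathcal Lw$ plus an $s$-harmonic function.

**Lemma 2.1.** *Let $w\in H^s_{\rm loc}(\Omega)$ with $\int|w|(1+|x|)^{-d-2s}dx<\infty$. The following hold locally in $\Omega$, with the corresponding estimates.*

1. *If $w\ge0$ and $\mathcal Lw\le g\in L^r$, then $w\in L^{\tilde r}$ whenever $1/\tilde r>1/r-2s/d$.*
2. *If $\mathcal Lw$ is a measure with $|\mathcal Lw|(B_r)\le Cr^{d+\kappa-2s}$ for all small balls, then $w\in C^{0,\kappa}$.*
3. *If $w$ is bounded and $\mathcal Lw=N(x,w)$ with $N$ locally Lipschitz, then $w\in C^1\cap H^{1+s}$.*

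## 3. Necessary optimality condition

Let $(\bar u,\bar w)$ be a local solution of (1.1)–(1.2) with respect to the norm of $U\times W$.

**Assumption 3.1.** There are $L\ge0$ and $q\in U\cap W^{1,\infty}_{\rm loc}(\Omega;L^2(I))$ such that for all $u$ near $\bar u$ in $U$

$$f(u)\le f(\bar u)+(q,u-\bar u)_U+\frac L2\|u-\bar u\|^2_{L^2(I;H^{-1})}.$$

The functionals $\frac a2\|u-u_d\|_U^2$ of [23], with Lipschitz $u_d$, are covered after replacing $\alpha$ by $\alpha+a$. Then $q=-au_d$ and $L=0$.

The assumption also holds for $\frac12\|y_u-y_d\|_U^2$, where $y_d$ is bounded and $y_u$ solves the heat equation with source $u$ and zero initial and Dirichlet data. Here $q$ is the adjoint state. Since $|\bar u|\le|q|/\alpha$, a parabolic bootstrap shows that the state is bounded, so $\nabla_xq$ is locally bounded.

### 3.1. Smooth auxiliary problem

Let $\psi_0(t)=t^p$ for $t>0$ and $\psi_0(t)=0$ for $t\le0$. Fix a smooth non-decreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put

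$$\psi_\epsilon(t):=\psi_0(t)\chi(t/\epsilon),\qquad \ell_\epsilon(t):=-t\,(1-\chi(t/\epsilon)),\qquad\ell_0:=0.$$

The functions $\psi_\epsilon$ are non-decreasing, and $\psi_\epsilon(t+h)-\psi_\epsilon(t)\le Ch^p$ for $h>0$. The functions $\ell_\epsilon$ are uniformly Lipschitz, with $-2\epsilon\le\ell_\epsilon\le0$ on $[0,\infty)$. Their purpose is to remove the constraint $w\ge0$. With a Gaussian $\mathcal G$, define

$$\begin{aligned}J_\epsilon(u,w):={}&(q,u)_U+\frac L2\|u-\bar u\|_{L^2(I;H^{-1})}^2+\frac\alpha2\|u\|_U^2+\frac\beta2\|w\|_W^2\\&+\int_\Omega(\gamma\psi_\epsilon+\ell_\epsilon)(w)\,dx+\frac12\|\mathcal G*(w-\bar w)\|_{L^2(\mathbb R^d)}^2 .\end{aligned}$$

Let $\mathcal N$ be the set of pairs satisfying (1.2) in a small closed ball around $(\bar u,\bar w)$. By Assumption 3.1, $(u_0,w_0):=(\bar u,\bar w)$ minimizes $J_0$ on $\mathcal N$. It is the only minimizer, because convolution with $\mathcal G$ is injective and $J_0$ is strictly convex in $u$. For $\epsilon>0$, let $(u_\epsilon,w_\epsilon)$ be a minimizer of $J_\epsilon$ on $\mathcal N$.

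**Lemma 3.2.** *It holds $(u_\epsilon,w_\epsilon)\to(\bar u,\bar w)$ in $U\times W$ for $\epsilon\searrow0$.*

*Proof.* We have $J_\epsilon(u_\epsilon,w_\epsilon)\le J_0(\bar u,\bar w)$. By the compact embedding of $W$ into $L^2(\Omega)$ and Fatou's lemma, every weak limit point minimizes $J_0$, and so equals $(\bar u,\bar w)$. Each term of $J_\epsilon$ is lower semicontinuous along the sequence and their sum converges. Hence the two norms converge. ∎

For small $\epsilon$ the ball constraint is thus inactive. Optimality in $u$ gives

$$u_\epsilon=\operatorname{Proj}_{[-w_\epsilon,w_\epsilon]}(-q_\epsilon/\alpha),\qquad q_\epsilon:=q+L(-\Delta)^{-1}(u_\epsilon-\bar u).$$

In particular, up to a null set, $\bar u(\cdot,x)\neq0$ exactly if $\bar w(x)>0$ and $q(\cdot,x)\ne0$. Set $a_\epsilon:=\mathcal G*\mathcal G*(w_\epsilon-\bar w)$, which tends to zero in $C^1$, and

$$H_\epsilon(x,t):=\ell_\epsilon(t)+a_\epsilon(x)t+\frac{b(x)}2t^2+\frac1{2\alpha}\int_I\big((|q_\epsilon(\tau,x)|-\alpha t)^+\big)^2d\tau .$$

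**Lemma 3.3.** *For each compact subset of $\Omega$ there are $\Lambda,\delta_0>0$ with the following property. If $\epsilon\ge0$ is small, $\zeta$ is supported in this subset, and $\|\zeta\|_{H^s}\le\delta_0$, then*

$$\mathcal E(w_\epsilon,\zeta)+\tfrac12\mathcal E(\zeta,\zeta)+\int_\Omega\Big[\gamma\psi_\epsilon(t)+H_\epsilon(x,t)\Big]_{t=w_\epsilon}^{t=w_\epsilon+\zeta}dx+\Lambda\big\||\zeta|\big\|_{H^{-1}}^2\ge0. \tag{3.1}$$

*Proof.* Take $w=(w_\epsilon+\zeta)^+$ and $u=\operatorname{Proj}_{[-w,w]}(-q_\epsilon/\alpha)$. Then $|u-u_\epsilon|\le|w-w_\epsilon|\le|\zeta|$. Since truncation is continuous in $W$, the pair $(u,w)$ lies in $\mathcal N$.

In $J_\epsilon(u,w)\ge J_\epsilon(u_\epsilon,w_\epsilon)$, expand the two quadratic penalties at $(u_\epsilon,w_\epsilon)$. The remainders are bounded by the last term of (3.1). Next, use

$$q_\epsilon u+\tfrac\alpha2u^2=\tfrac1{2\alpha}\Big[\big((|q_\epsilon|-\alpha w)^+\big)^2-q_\epsilon^2\Big].$$

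The right-hand side is non-increasing in $w$, and $\ell_\epsilon(t)+a_\epsilon t$ is non-increasing for $t\le0$. Also $\|w\|_W\le\|w_\epsilon+\zeta\|_W$. We may therefore replace $w$ by $w_\epsilon+\zeta$, and (2.1) gives (3.1). ∎

### 3.2. Regularity results

**Lemma 3.4.** *Locally in $\Omega$ and uniformly for small $\epsilon\ge0$, the function $w_\epsilon$ is bounded in $C^{0,\kappa}$, the function $q_\epsilon$ is bounded in $W^{1,\infty}(L^2(I))$, and*

$$\iint_{B_r\times B_r}(w_\epsilon-w_\epsilon')^2k\le Cr^{d+2\kappa-2s}. \tag{3.2}$$

*Proof.* Use $-t\zeta$ in (3.1), with $\zeta\ge0$ smooth and $t\searrow0$. As $\psi_\epsilon$ is non-decreasing, we get locally

$$\mathcal Lw_\epsilon\le|\partial_tH_\epsilon(x,w_\epsilon)|\le C\big(1+w_\epsilon+(-\Delta)^{-1}(w_\epsilon+\bar w)\big).$$

Iterating Lemma 2.1(1), first for $\epsilon=0$, shows that $w_\epsilon$ is locally bounded. The bound on $q_\epsilon$ follows from $|u_\epsilon-\bar u|\le w_\epsilon+\bar w$. Moreover, $C-\mathcal Lw_\epsilon$ is locally a non-negative measure.

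Now let $\zeta$ be a cut-off function between $B_r$ and $B_{2r}$, and use $r^\kappa\zeta$ in (3.1). Since $\kappa p=2\kappa-2s$, this gives $-\mathcal E(w_\epsilon,\zeta)\le Cr^{d+\kappa-2s}$. Hence $|\mathcal Lw_\epsilon|(B_r)\le Cr^{d+\kappa-2s}$, and Lemma 2.1(2) applies.

Finally, apply (2.2) to $w_\epsilon-w_\epsilon(x_0)$ and $\zeta$, where $x_0$ is the centre of $B_r$. By the two bounds just proved and $\kappa<2s$, both terms on the right are at most $Cr^{d+2\kappa-2s}$. ∎

Fix a ball $D\Subset\Omega$ and $\eta\in C_c^\infty(\Omega)$ with $\eta=1$ near $\overline D$. For $\epsilon>0$ put $v:=\eta w_\epsilon$.

**Lemma 3.5.** *Let $F:\mathbb R^d\to[0,\infty)$ and $G:\mathbb R^d\to\mathbb R^d$ be Lipschitz with $G(\xi)\cdot\xi=F(\xi)^2$. Evaluate them at $\nabla v$ and put $\Gamma(x,y):=FF'-G\cdot\nabla v'$. Then for Lipschitz $\varphi\ge0$ supported in $D$,*

$$\iint\big(\Gamma(x,y)\varphi^2+\Gamma(y,x)\varphi'^2\big)k\le\iint FF'(\varphi-\varphi')^2k+\Lambda\int|G|\varphi^2+\Lambda\|F\varphi\|_{H^{-1}}^2, \tag{3.3}$$

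*where $\Lambda$ does not depend on $\epsilon$, $F$, $G$ or $\varphi$.*

*Proof.* By (3.1) we have $\mathcal Lw_\epsilon+\gamma\psi_\epsilon'(w_\epsilon)+\partial_tH_\epsilon(x,w_\epsilon)=0$. Lemma 2.1(3) gives $\nabla v\in H^s\cap L^\infty$. Define

$$c:=(\gamma\psi_\epsilon''+\ell_\epsilon'')(w_\epsilon)+b+\alpha\,\big|\{\tau\in I:\ |q_\epsilon(\tau,\cdot)|\ge\alpha w_\epsilon\}\big| .$$

Differentiating the equation yields $\mathcal L\nabla v+c\nabla v=R$ in $D$. The remainder $R$ is uniformly bounded by Lemma 3.4 and because $\mathcal L((1-\eta)w_\epsilon)$ is smooth near $\overline D$.

The second variation in (3.1) gives

$$\mathcal E(\zeta,\zeta)+\int c\zeta^2+2\Lambda\big\||\zeta|\big\|^2_{H^{-1}}\ge0$$

for bounded $\zeta\in H^s$ supported in $D$. For the last term of $H_\epsilon$ we used dominated convergence and

$$\big((y-h)^+\big)^2\le(y^+)^2-2y^+h+h^2\mathbf 1_{\{y\ge-|h|\}}.$$

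Choose $\zeta=F\varphi$ and test the differentiated equation with $G\varphi^2$. The terms containing $c$ coincide, so

$$\mathcal E(\nabla v,G\varphi^2)-\mathcal E(F\varphi,F\varphi)\le C\int|G|\varphi^2+2\Lambda\|F\varphi\|^2_{H^{-1}}.$$

The integrand on the left equals $\frac12\big[\Gamma(x,y)\varphi^2+\Gamma(y,x)\varphi'^2-FF'(\varphi-\varphi')^2\big]k$. ∎

We use two choices, where $\xi=\nabla v(x)$ and $\xi'=\nabla v(y)$. The first is

$$F=(e\cdot\xi)^-,\qquad G=-Fe,\qquad\Gamma=(e\cdot\xi)^-(e\cdot\xi')^+. \tag{3.4}$$

The second, for $|e|\le1$, is

$$\begin{gathered}F=|\xi|-e\cdot\xi,\qquad G=\xi-2|\xi|e+(e\cdot\xi)e,\\ \Gamma=|\xi||\xi'|-\xi\cdot\xi'+e\cdot(|\xi|\xi'-|\xi'|\xi).\end{gathered} \tag{3.5}$$

**Lemma 3.6.** *Locally in $\Omega$ and uniformly for small $\epsilon>0$, it holds $\int_{B_r}|\nabla w_\epsilon|\le Cr^{d-1+\kappa}$.*

*Proof.* Let $B_{16r}\subset D$, $|e|=1$, and $\nu=\partial_ev$. Let $\varphi$ be a smooth cut-off function between $B_r$ and $B_{2r}$. We add (3.3) with the choice (3.4) for $e$ and for $-e$, and rearrange:

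$$4\iint\nu^-\nu'^+\varphi\varphi'k\le\iint\nu\nu'(\varphi-\varphi')^2k+\Lambda\int|\nu|\varphi+\Lambda\|\nu\varphi\|_{H^{-1}}^2+2\Lambda(\nu^+\varphi,\nu^-\varphi)_{H^{-1}}.$$

On the support of $\varphi$ the Green function is at most $Cr^2k$, so the last term is absorbed for small $r$. The Hölder bound gives $\|\nu\varphi\|^2_{H^{-1}}\le Cr^{d-2+2\kappa}$. Integrating by parts in both variables,

$$\iint\nu\nu'(\varphi-\varphi')^2k=-\frac12\iint(v-v')^2\,\partial_{e,x}\partial_{e,y}\big[(\varphi-\varphi')^2k\big].$$

The last factor vanishes unless $x$ or $y$ lies in $B_{2r}$. It is bounded by $Cr^{-2}k$, and by $Cr^{-1}|x-y|^{-1}k$ if $|x-y|>4r$. By Lemma 3.4 and $2\kappa-2s<1$, the integral is at most $Cr^{d-2+2\kappa-2s}$.

With $m_\pm:=\int\nu^\pm\varphi$ we obtain

$$m_+m_-\le Cr^{2(d-1+\kappa)}+Cr^{d+2s}(m_++m_-).$$

One more integration by parts gives $|m_+-m_-|\le Cr^{d-1+\kappa}$. Together these imply $m_++m_-\le Cr^{d-1+\kappa}$. ∎

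### 3.3. Passing to the limit

**Lemma 3.7.** *Let $w_j\to w$ in $L^1_{\rm loc}$, with $(w_j)$ bounded in $BV_{\rm loc}$. Suppose that for each $e$, every point lies in a ball $B$ for which $\iint_{B\times B}k\,d\nu^-_{e,j}\,d\nu^+_{e,j}$ is bounded. Then, locally, $\nu_{e,j}^\pm\rightharpoonup\nu_e^\pm$, and the images of $\mu_j$ under $x\mapsto(x,n_j(x))$ converge weakly to the corresponding image of $\mu$.*

*Proof.* Let $\sigma^\pm$ be weak limits of $\nu_{e,j}^\pm$ along a subsequence, and put $\sigma:=\min(\sigma^+,\sigma^-)$. By lower semicontinuity, $\iint_{B\times B}k\,d\sigma\,d\sigma<\infty$. Dividing $B$ into cubes of side $r$ shows that this integral is at least $cr^{-2s}\sigma(B)^2$ for all small $r$. Hence $\sigma=0$, and $\sigma^\pm=\nu^\pm_e$.

Integration over unit vectors $e$ gives $\mu_j\rightharpoonup\mu$. The last claim is then Reshetnyak's continuity theorem [3, Theorem 2.39]. ∎

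**Theorem 3.8.** *Under Assumption 3.1, it holds $\bar w\in BV_{\rm loc}(\Omega)$, and locally*

$$\mu(B_r)\le Cr^{d-1+\kappa}. \tag{3.6}$$

*Let $D\Subset\Omega$ be a ball, and restrict all measures to $D$. There is $\Lambda$ such that the following holds for all Lipschitz $\varphi\ge0$ supported in the concentric ball of half the radius. For all $e\in\mathbb R^d$,*

$$2\iint\varphi^2k\,d\nu_e^-(x)\,d\nu_e^+(y)\le\iint\big[(\varphi-\varphi')^2+\Lambda\varphi\varphi'|x-y|^2\big]k\,d\nu_e^-d\nu_e^-+\Lambda|e|\int\varphi^2d\nu_e^-. \tag{3.7}$$

*For $|e|\le1$ and $h:=1-e\cdot n$,*

$$\begin{aligned}&\iint\big[(1-n\cdot n')(\varphi^2+\varphi'^2)+e\cdot(n'-n)(\varphi^2-\varphi'^2)\big]k\,d\mu\,d\mu\\&\qquad\le\iint\big[hh'(\varphi-\varphi')^2+\Lambda\varphi\varphi'|x-y|^2\big]k\,d\mu\,d\mu+\Lambda\int\varphi^2d\mu.\end{aligned} \tag{3.8}$$

*All terms are absolutely integrable.*

*Proof.* Lemma 3.6 implies (3.6) and bounds $\nabla v$ in $L^1$. Hence the contribution to (3.3) of points outside $D$ can be moved into the term $\Lambda\int|G|\varphi^2$. With (3.4) and (3.5), this proves (3.7) and (3.8) for $w_\epsilon$. For the same reason we may change the radius of $D$ slightly and assume $\mu(\partial D)=0$.

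By Lemma 3.6, uniformly in $\epsilon$,

$$\iint_{|x-y|<r}|x-y|^2k\,d\mu_\epsilon\,d\mu_\epsilon\le Cr^{1+\kappa-2s}. \tag{3.9}$$

The right-hand sides of (3.7) and (3.8) are therefore bounded, and Lemma 3.7 applies throughout $\Omega$. By (3.9), these right-hand sides converge. The non-negative terms on the left are lower semicontinuous.

It remains to treat the term containing $e\cdot(n'-n)$. Inequality (3.8) with $e=0$ bounds $\iint|n_\epsilon-n_\epsilon'|^2k\,d\mu_\epsilon d\mu_\epsilon$ locally. By the Cauchy–Schwarz inequality and (3.9), the part of that term near the diagonal is uniformly small. So it converges as well. ∎

## 4. Blow-up limits

For $x_0\in\Sigma$ define

$$w_{x_0,r}(x):=r^{-\kappa}\bar w(x_0+rx).$$

The constants below are uniform for $x_0$ in a compact subset of $\Omega$ and small $r$. The Hölder bound, (3.2) and (3.6) are invariant under this scaling. Inequalities (3.7) and (3.8) hold for $w_{x_0,r}$ on the rescaled ball with $\Lambda r$ in place of $\Lambda$, since the error terms gain the factors $r^2$ and $r^{1+2s-\kappa}$.

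Put

$$\mathcal D(w,\zeta):=\mathcal E(w,\zeta)+\tfrac12\mathcal E(\zeta,\zeta)+\gamma\int\big(\psi_0(w+\zeta)-\psi_0(w)\big)dx.$$

For $\zeta$ in a bounded subset of $H^s$, supported in a fixed ball, and $r$ small, (3.1) becomes

$$\mathcal D(w_{x_0,r},\zeta)\ge-Cr^{2s-\kappa}\big(\|\zeta\|_{L^1}+\|\zeta\|_{L^2}^2\big). \tag{4.1}$$

**Lemma 4.1.** *There is $c>0$ with $\int_{B_1}w_{x_0,r}\,dx\ge c$ and $|Dw_{x_0,r}|(B_1)\ge c$.*

*Proof.* Write $w=w_{x_0,r}$, $\rho_j:=\frac12+2^{-j-1}$, and $m_j:=\int_{B_{\rho_j}}w$. Let $\varphi$ be the square of a cut-off function between $B_{\rho_{j+1}}$ and $B_{\rho_j}$. Then $\tilde\varphi:=(\varphi-\varphi^2/2)^{1/2}$ is Lipschitz. For $\zeta=-w\varphi$, identity (2.2) gives

$$\mathcal E(w,\zeta)+\tfrac12\mathcal E(\zeta,\zeta)\le\iint ww'\big[(\varphi-\varphi')^2+(\tilde\varphi-\tilde\varphi')^2\big]k\le C4^jm_j.$$

Hence (4.1) yields $\int_{B_{\rho_{j+1}}}\psi_0(w)\le C4^jm_j$. By the Hölder bound, $w\le Cm_j^{\kappa/(d+\kappa)}$ on $B_{\rho_j}$. Consequently

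$$m_{j+1}\le C4^jm_j^{1+(1-p)\kappa/(d+\kappa)}.$$

If $m_0$ were small, then $m_j\to0$ and $w=0$ on $B_{1/2}$, contradicting $x_0\in\Sigma$. The second claim follows from the first, $w(0)=0$, the Hölder bound and Poincaré's inequality. ∎

A *blow-up limit* is a locally uniform limit of functions $w_j=w_{x_j,r_j}$, where $r_j\to0$ and the points $x_j\in\Sigma$ converge in $\Omega$. Every such sequence has a convergent subsequence.

**Lemma 4.2.** *Every blow-up limit $w$ is non-zero. It satisfies (3.6) for all balls, and (3.8) on $\mathbb R^d$ with $\Lambda=0$. The conclusions of Lemma 3.7 hold for $w_j\to w$. Furthermore,*

$$\mathcal D(w,\zeta)\ge0\quad\text{for all }\zeta\in H^s(\mathbb R^d)\text{ with compact support}. \tag{4.2}$$

*Proof.* Lemma 4.1 gives $w\ne0$. By (3.6), we have uniformly

$$\int_{|y|>R}|y|^{-d-2s}d\mu_j\le CR^{\kappa-1-2s}.$$

Hence we can pass to the limit exactly as in Theorem 3.8.

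For (4.2), let $\varphi\ge0$ be a cut-off function equal to one on $\operatorname{supp}\zeta$, and use $\zeta-\delta\varphi$ in (4.1). On $\operatorname{supp}\zeta$ we have $\psi_0(w_j+\zeta-\delta)\le\psi_0(w+\zeta)$ for large $j$. Elsewhere $\psi_0(w_j-\delta\varphi)\le\psi_0(w_j)$. Let $j\to\infty$, using (3.2) and Fatou's lemma, and then $\delta\searrow0$. ∎

The next lemma is the monotonicity argument of Weiss [25], which was carried out for these functionals in [1] and [26].

**Lemma 4.3.** *Let $w$ be a blow-up limit with $w(x_1)=0$. Then every limit of $r^{-\kappa}w(x_1+r\,\cdot)$ for $r\searrow0$ is homogeneous of degree $\kappa$.*

*Proof.* Let $x_1=0$. Denote by $V(X)$, $X=(x,y)\in\mathbb R^d\times(0,\infty)$, the extension of $w$ from [12], so that $|V|\le C|X|^\kappa$. By (4.2), for a suitable $c>0$, each $V_r=r^{-\kappa}V(r\,\cdot)$ minimizes

$$\mathcal J(V)=c\int_{B_1^+}y^{1-2s}|\nabla V|^2+\gamma\int_{B_1}\psi_0(V(\cdot,0))$$

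for its own values on the upper unit hemisphere $S^+$. Let $\tilde V_r$ be the $\kappa$-homogeneous extension of these values. Differentiation gives, for almost all $r$,

$$r\frac d{dr}\Big(\mathcal J(V_r)-c\kappa\int_{S^+}y^{1-2s}V_r^2\Big)=(d+\kappa p)\big(\mathcal J(\tilde V_r)-\mathcal J(V_r)\big)+c\int_{S^+}y^{1-2s}(X\cdot\nabla V_r-\kappa V_r)^2.$$

The first term on the right is non-negative, and the differentiated quantity is bounded below. So the last integral is integrable against $dr/r$ near zero, which proves the claim. ∎

## 5. Classification of stable cones

**Definition 5.1.** A *stable cone* is a continuous, non-negative, non-zero function $w\in BV_{\rm loc}(\mathbb R^d)$, homogeneous of degree $\kappa$, that satisfies (3.6) for all balls and (3.8) on $\mathbb R^d$ with $\Lambda=0$.

In this section $w$ is a stable cone, and

$$d=2,\ s\le\tfrac38\qquad\text{or}\qquad d=3,\ s\le\tfrac1{10}. \tag{5.1}$$

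Write $w=r^\kappa g(\theta)$. From here to the end of the section, $\mu$ denotes the angular part of $|Dw|$, that is,

$$n\mu=\kappa g\,\theta\,d\theta+D_{\mathbb S}g\quad\text{on }\mathbb S^{d-1}.$$

Multiplying $w$ by a constant, we may assume $\mu(\mathbb S^{d-1})=1$. By (3.6), caps of radius $r$ have measure at most $Cr^{d-2+\kappa}$. Define

$$\omega:=\tfrac14|\theta-\theta'|^2\in[0,1],\qquad m:=\tfrac d2+s,\qquad\lambda:=\tfrac{d-2}2+\kappa-s,$$

$$A(\omega):=\int_{\mathbb R}\frac{dt}{(\sinh^2\frac t2+\omega)^m},\qquad B(\omega):=\int_{\mathbb R}\frac{\cosh\lambda t-1}{(\sinh^2\frac t2+\omega)^m}\,dt .$$

**Lemma 5.2.** *For $|e|\le1$ and $h=1-e\cdot n$ it holds*

$$\iint(1-n\cdot n')(A+B)\,d\mu\,d\mu\le\iint hh'B\,d\mu\,d\mu<\infty. \tag{5.2}$$

*Proof.* In (3.8), take $\varphi(x)=R^{-1/2}|x|^{-\lambda}\chi(R^{-1}\log|x|)$, where $0\le\chi\in C_c^\infty(\mathbb R)$ and $\|\chi\|_{L^2}=1$. The term containing $e\cdot(n'-n)$ vanishes, since it changes sign if $\theta$ and $\theta'$ are exchanged at fixed radii.

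In the variables $t=\log|x|$ and $t'=\log|y|$, the measure $k\,|Dw|\otimes|Dw|$ equals

$$4^{-m}\exp(\lambda(t+t'))\big(\sinh^2\tfrac{t-t'}2+\omega\big)^{-m}\,dt\,dt'\,d\mu\,d\mu .$$

We obtain (5.2), except that on the right $\cosh\lambda t-1$ is increased by

$$\tfrac12\|\chi-\chi(\cdot+t/R)\|_{L^2}^2\le Ct^2/R^2 .$$

Both $B$ and $\int t^2(\sinh^2\frac t2+\omega)^{-m}dt$ are bounded for $d=2$, and at most $C\omega^{-s}$ for $d=3$. They are thus integrable with respect to $\mu\otimes\mu$, and we can let $R\to\infty$. ∎

We compare $A$ and $B$ with the elementary kernels

$$Q(\omega):=\omega^{-(d-1)/2},\qquad P(\omega):=\begin{cases}2(1-\omega^{1/8})&\text{if }d=2,\\ 4.6\,(\omega^{-1/10}-1)&\text{if }d=3.\end{cases}$$

**Lemma 5.3.** *It holds $A\ge A(1)Q$ and $0\le B-B(1)\le0.997\,A(1)P$.*

*Proof.* The substitution $y=\sinh\frac t2$ gives

$$A(\omega)=2\int_{\mathbb R}(y^2+\omega)^{-m}(1+y^2)^{-1/2}dy,\qquad A(1)=\frac{2\sqrt\pi\,\Gamma(m)}{\Gamma(m+\frac12)}.$$

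Replacing $y$ by $\sqrt\omega\,y$ shows $A(\omega)\ge\omega^{1/2-m}A(1)\ge A(1)Q(\omega)$.

Since $0\le\lambda\le1$, we have $\cosh\lambda t-1\le2\lambda^2y^2$. Therefore

$$0\le-\frac{dB}{d\omega}\le4m\lambda^2\int_{\mathbb R}\frac{y^2\,dy}{(y^2+\omega)^{m+1}}=\lambda^2\,\frac{\Gamma(m-\frac12)\Gamma(m+\frac12)}{\Gamma(m)^2}\,A(1)\,\omega^{1/2-m}.$$

The quotient of Gamma functions decreases in $m$, because the digamma function is concave. It equals $\pi/2$ at $m=1$ and $4/\pi$ at $m=3/2$.

Now integrate from $\omega$ to $1$. For $d=2$ we have $\lambda\le3/8$ and $m-\frac12\le\frac78$, which gives the bound $\frac{9\pi}{16}(1-\omega^{1/8})A(1)$. For $d=3$ we have $\lambda\le3/5$ and $m-\frac12\le\frac{11}{10}$, which gives $\frac{72}{5\pi}(\omega^{-1/10}-1)A(1)$. Finally, $\frac{9\pi}{16}<1.77$ and $\frac{72}{5\pi}<4.584$. ∎

The following lemma is the central estimate. It limits the concentration of $\mu$ near a point in terms of the deviation of $n$ from a fixed direction. It does not use (3.8).

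**Lemma 5.4.** *Let $\theta_0,e\in\mathbb S^{d-1}$ and $h:=\int(1-e\cdot n)\,d\mu\in[0,2]$. Then, with $\omega=\frac14|\theta-\theta_0|^2$,*

$$h^2\int P\,d\mu\le\int(1-e\cdot n)\,Q\,d\mu. \tag{5.3}$$

*Proof.* **Step 1: reduction.** Call a value $Z$ admissible at $\omega$ if $Z\le-1/Q$, or if $Q\ge2$ and $Z\le Q/4-1$. In both cases

$$2h+h^2Z\le Q. \tag{5.4}$$

In the first case this follows from $(Q-h)^2\ge0$. In the second, it follows from $h(2-h)\le\frac Q4(2+h)(2-h)$.

We will construct an admissible function $Z$ and a vector field $Y$ on the sphere such that

$$\int Y\cdot n\,d\mu=0,\qquad|Ze-Y|\le Z+2-P. \tag{5.5}$$

The second property implies $P\le2+Z(1-e\cdot n)+Y\cdot n$. Integrating and multiplying by $h^2$ gives

$$h^2\int P\,d\mu\le\int(2h+h^2Z)(1-e\cdot n)\,d\mu,$$

and (5.3) follows from (5.4).

For $d=2$, take $Y=0$ and $Z=-\sqrt\omega$. Then (5.5) reads $P\le2(1-\sqrt\omega)$, which is true. From now on let $d=3$.

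**Step 2: the calibration.** Use polar coordinates $\theta=\cos\vartheta\,\theta_0+\sin\vartheta\,\mathbf t_0(\phi)$, so that $\omega=\sin^2(\vartheta/2)$. Put $\mathbf t:=\partial_\vartheta\theta$ and $\mathbf b:=\partial_\phi\mathbf t_0$, and decompose

$$e=e_1\theta_0+e_2\mathbf t_0+e_3\mathbf b.$$

Then $e_1$ is constant, $e_2$ and $e_3$ depend only on $\phi$, and $\partial_\phi e_3=-e_2$. Define

$$z:=\omega^{-1/10},\qquad\Phi:=5.75\,(z-\tfrac98)^+,\qquad\Theta:=\Phi\sin\vartheta,\qquad a:=\tfrac12(\dot\Theta+\Phi\cos\vartheta),$$

where the dot denotes $\partial_\vartheta$, and

$$Y:=e_1\big(a\,\theta+\tfrac\kappa2\Theta\,\mathbf t\big)+e_2\Phi\,\mathbf t+e_3\dot\Theta\,\mathbf b .$$

On the sphere we have

$$\operatorname{div}(\tfrac12\Theta\,\mathbf t)=a,\qquad\operatorname{div}(e_2\Phi\,\mathbf t+e_3\dot\Theta\,\mathbf b)=0.$$

The tangential part of $Y$ therefore has divergence $\kappa\,Y\cdot\theta$. Since $n\mu=\kappa g\theta\,d\theta+D_{\mathbb S}g$, integration by parts gives $\int Y\cdot n\,d\mu=0$.

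To justify this, cut off $\Phi$ near $\theta_0$ and smooth its kink. The limit can be taken because $|Y|\le C\vartheta^{-1/5}$ and caps of radius $r$ have measure $O(r^{1+\kappa})$. In particular, circles are $\mu$-null.

**Step 3: two bounds.** The field $Y$ vanishes for $\omega>\omega_1:=(8/9)^{10}=0.3079\ldots$. Let $\omega\le\omega_1$, that is, $z\ge9/8$. With $E:=1.15\,z(1-\omega)$ we have

$$\dot\Theta=\Phi\cos\vartheta-E,\qquad a=\Phi\cos\vartheta-E/2,\qquad\Phi+2-P=1.15z+0.13125 .$$

The function $\sqrt\omega\,\Phi=5.75(z-\frac98)z^{-5}$ is maximal at $z=45/32$, where it is less than $0.295$. Hence

$$\Theta\le0.59,\qquad2\omega\Phi\le0.59\sqrt\omega .$$

In the frame $(\theta,\mathbf t,\mathbf b)$,

$$\Phi e-Y=\begin{pmatrix}E/2&\Theta&0\\-(1+\frac\kappa2)\Theta&-2\omega\Phi&0\\0&0&E+2\omega\Phi\end{pmatrix}\begin{pmatrix}e_1\\e_2\\e_3\end{pmatrix}.$$

Split the upper block into its diagonal and off-diagonal parts. Since $\kappa\le1/5$, its norm is at most $0.575z+0.649\le1.15z+0.07$. The last entry satisfies

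$$E+2\omega\Phi\le1.15z+0.59\sqrt\omega-1.29\,\omega\le1.15z+0.07 .$$

This entry equals $\Phi-\dot\Theta$. We have thus shown

$$|\Phi e-Y|\le\Phi+2-P,\qquad-\dot\Theta+0.06\le2-P. \tag{5.6}$$

Since $\dot\Theta\le a\le\Phi$ and $\kappa\Theta/2\le0.06$, we also have

$$|Y|\le\max(-\dot\Theta,\Phi)+0.06. \tag{5.7}$$

**Step 4: the choice of $Z$.** We distinguish four cases.

1. *For $\omega\le1/8$, take $Z=\Phi$.* This is admissible, because $4\omega(\Phi+1)\le1.18\sqrt\omega+4\omega<1$. The inequality in (5.5) is the first one in (5.6).

2. *For $1/8<\omega\le1/4$, take $Z=0$.* Here $z<1.232$, so $\Phi<0.62$ and $P<1.07$. Then (5.6) and (5.7) give $|Y|\le2-P$.

3. *For $1/4<\omega\le\omega_1$, take $Z=\frac1{4\omega}-1<0$.* It suffices to show $|Y|+P\le\frac1{2\omega}$. Since $\Phi<0.62<E$ and $\cos\vartheta>0$, (5.7) gives $|Y|\le E+0.06$. The function $\omega(E+P+0.06)$ has derivative $z(5.175-2.185\,\omega)-4.54>0$, and its value at $\omega_1$ is less than $0.48$.

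4. *For $\omega>\omega_1$, take $Z=-\omega$.* We need $P\le2(1-\omega)$. This holds because $P$ is convex, $P(\omega_1)=0.575$ and $P(1)=0$.

This proves (5.5). ∎

**Theorem 5.5.** *Let $p\in[0,1)$. If $d=2$ and $s\le3/8$, or $d=3$ and $s\le1/10$, then every stable cone has the form $c\,((n_0\cdot x)^+)^\kappa$ with $c>0$ and $|n_0|=1$.*

*Proof.* In (5.2), choose $e:=\int n\,d\mu$. Then

$$h(\theta)=\int(1-n(\theta)\cdot n')\,d\mu(\theta'),\qquad\int h\,d\mu=1-|e|^2\le1.$$

The constant $B(1)$ contributes $B(1)(1-|e|^2)$ to the left of (5.2), and only $B(1)(1-|e|^2)^2$ to the right. Lemma 5.3 and $2hh'\le h^2+h'^2$ therefore give

$$\iint(1-n\cdot n')Q\,d\mu\,d\mu\le0.997\int h(\theta)^2\Big(\int P\,d\mu(\theta')\Big)d\mu(\theta).$$

Apply Lemma 5.4 at each point $\theta$, with the unit vector $n(\theta)$. This bounds the right-hand side by $0.997$ times the left-hand side, which is finite by (5.2). Both sides must vanish, so $n$ is $\mu$-a.e. equal to a constant $n_0$.

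Thus $w$ is a non-decreasing function of $n_0\cdot x$. Being non-negative and homogeneous, it has the stated form. ∎

## 6. Regularity of the support

We call $x_0\in\Sigma$ *regular* if, near $x_0$ and after a rotation, $\{\bar w>0\}$ is the strict epigraph of a $C^{1,\sigma}$-function for some $\sigma>0$. The other points of $\Sigma$ form the relatively closed set $\Sigma_{\rm sing}$. We first show that (3.7) turns approximate monotonicity into exact monotonicity.

**Lemma 6.1.** *For each $M\ge1$ there is $\delta>0$ with the following property. Let $\nu^\pm$ be non-negative measures on $\mathbb R^d$ such that*

$$\nu^+(B_1)\ge\frac1M,\qquad\nu^-(B_1\cap B_r(x))\le Mr^{d-1}\ \text{ for all }x,r,\qquad\int\frac{d\nu^-(y)}{(1+|y|)^{d+2s}}\le\delta.$$

*Suppose that for all Lipschitz $\varphi\ge0$ supported in $B_1$*

$$\iint\varphi^2k\,d\nu^-(x)\,d\nu^+(y)\le\iint\big[(\varphi-\varphi')^2+\varphi\varphi'|x-y|^2\big]k\,d\nu^-d\nu^-+\delta\int\varphi^2d\nu^- .$$

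*Then $\nu^-(B_{1/2})=0$.*

*Proof.* Let $\rho_j=\frac12+2^{-j-1}$ and $m_j:=\nu^-(B_{\rho_j})$. Let $\varphi$ be a cut-off function between $B_{\rho_{j+1}}$ and the ball of radius $(\rho_j+\rho_{j+1})/2$. The left-hand side is at least $c\int\varphi^2d\nu^-$.

Splitting the integral at distance $m_j^{1/(d-1)}$ from $x$ shows

$$\int_{B_{\rho_j}}|x-y|^2k\,d\nu^-(y)\le Cm_j^\tau,\qquad\tau:=\frac{1-2s}{d-1}>0.$$

So pairs of points in $B_{\rho_j}$ contribute at most $C4^jm_j^{1+\tau}$ to the right-hand side. The remaining pairs contribute at most

$$C\Big(\delta+\sum_{i<j}2^{i(d+2s)}m_i\Big)\int\varphi^2d\nu^- .$$

Put $N:=\max(4^{1/\tau},2^{d+2})$. We claim $m_j\le2^{d+1}\delta N^{-j}$, which holds for $j=0$. If it holds up to $j$ and $\delta$ is small, the last contribution and the term $\delta\int\varphi^2d\nu^-$ can be absorbed. Then $m_{j+1}\le C4^jm_j^{1+\tau}$, which closes the induction for small $\delta$. Hence $m_j\to0$. ∎

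**Lemma 6.2.** *If a blow-up limit of $w_{x_j,r_j}$ equals $c\,((n_0\cdot x)^+)^\kappa$ with $c>0$, then $x_j$ is regular for large $j$.*

*Proof.* Let $n_0$ be the last coordinate vector $\mathbf e_d$. For $e=\mathbf e_d\pm\mathbf e_i$ with $i<d$, Lemma 4.2 gives $\nu^-_{e,j}\rightharpoonup0$ with uniformly small tails, and $\nu_{e,j}^+(B_1)$ is bounded below. By (3.7), Lemma 6.1 applies for large $j$. Fix such a $j$. Then there is $R_0>0$ with

$$|\partial_i\bar w|\le\partial_d\bar w\quad\text{in }B_{2R_0}(x_j),\quad i<d. \tag{6.1}$$

Thus $\bar w$ is monotone in an open cone of directions, and $\{\bar w>0\}$ is a Lipschitz epigraph near $x_j$.

Let $x_0\in\Sigma\cap B_{R_0}(x_j)$ and $i<d$. For small $\eta$ and $R<R_0$, independent of $x_0$, we construct nested intervals $[a_l,b_l]$ of length $2(1-\eta)^l$ such that

$$a_l\,\partial_d\bar w\le\partial_i\bar w\le b_l\,\partial_d\bar w\quad\text{in }B_{2^{-l}R}(x_0).$$

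We start with $[-1,1]$. Given the intervals up to index $l$, let $w=w_{x_0,2^{-l}R}$. By (6.1) and Lemma 4.1, $\partial_dw(B_1)\ge c$. One of the measures $\partial_iw-a_l\partial_dw$ and $b_l\partial_dw-\partial_iw$ has mass at least $\frac12(b_l-a_l)\,\partial_dw(B_1)$ in $B_1$. By symmetry, suppose it is the first, and put

$$e:=\frac{\mathbf e_i-a_l\mathbf e_d}{b_l-a_l}-\eta\,\mathbf e_d .$$

For $\eta\le1/4$ we have $\nu_e^+(B_1)\ge c/4$ and $|e|\le2^l$. The earlier intervals and (6.1) give

$$\nu_e^-\le\big((1-\eta)^{-N}-1+\eta\big)\,\partial_dw\quad\text{in }B_{2^N}$$

for all integers $N\ge0$ with $2^{N-l}R\le R_0$. Farther out we use $\nu_e^-\le|e||Dw|$. By (3.6),

$$\int\frac{d\nu_e^-}{(1+|y|)^{d+2s}}\le C\sum_{N\ge0}\big((1-\eta)^{-N}-1+\eta\big)2^{-N}+C\frac R{R_0}\le C\eta+C\frac R{R_0}.$$

The error coefficients in the rescaled inequality (3.7) are at most $\Lambda R$. So Lemma 6.1 applies for small $\eta$ and $R$, independently of $l$. It allows us to take $a_{l+1}=a_l+\eta(b_l-a_l)$ and $b_{l+1}=b_l$.

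The intervals shrink to numbers $c_i(x_0)$. In $B_{2^{-l}R}(x_0)$, the function $\bar w$ is non-decreasing along every $\xi$ in the open cone

$$\xi_d+\sum_{i<d}c_i\xi_i>2(1-\eta)^l\sum_{i<d}|\xi_i|.$$

The difference of two points of $\Sigma$ in this ball cannot lie in this cone. Hence, for $x_0+\xi\in\Sigma$ with $|\xi|<R$,

$$\Big|\xi_d+\sum_{i<d}c_i(x_0)\xi_i\Big|\le C|\xi|^{1+\sigma},\qquad2^{-\sigma}=1-\eta .$$

As this is uniform in $x_0$, the graph is of class $C^{1,\sigma}$. ∎

We can now prove the main result.

**Theorem 6.3.** *Let $p\in[0,1)$, let $W$ be as in Section 2, and let $(\bar u,\bar w)$ be a local solution of (1.1)–(1.2) satisfying Assumption 3.1.*

1. *Let $0<s\le3/8$. Then $\Sigma_{\rm sing}=\emptyset$ for $d=2$, and $\dim_{\mathcal H}\Sigma_{\rm sing}\le d-3$ for $d\ge3$.*
2. *Let $0<s\le1/10$. Then $\Sigma_{\rm sing}=\emptyset$ for $d\in\{2,3\}$, and $\dim_{\mathcal H}\Sigma_{\rm sing}\le d-4$ for $d\ge4$.*

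*Proof.* Put $d_0=2$ in the first case and $d_0=3$ in the second. It suffices to consider $d\ge d_0$.

Let $d=d_0$ and $x_0\in\Sigma$. Take a blow-up limit at $x_0$ and blow it up again at the origin. By a diagonal argument, the result is itself a blow-up limit at $x_0$. It is a stable cone by Lemmas 4.2 and 4.3. Theorem 5.5 and Lemma 6.2 show that $x_0$ is regular.

For $d>d_0$ we use Federer's dimension reduction, see [21, Chapter 11]. Consider all pairs $(w,S)$, where $w$ is a blow-up limit with centres $x_j\in\Sigma_{\rm sing}$ and $S$ is a local Hausdorff limit of $(\Sigma_{\rm sing}-x_j)/r_j$. This class is closed under blow-up at points of $S$. By Lemma 6.2, no such $w$ has the form given in Theorem 5.5.

Suppose that $\mathcal H^t(\Sigma_{\rm sing})>0$ for some $t>d-d_0$. At $\mathcal H^t$-almost every point of a set, its upper $\mathcal H^t_\infty$-density is positive. Moreover, $\mathcal H_\infty^t$ is upper semicontinuous under Hausdorff convergence of compact sets. Two successive blow-ups therefore give a pair with $w$ homogeneous and $\mathcal H^t(S)>0$.

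If the subspace of directions in which $w$ is invariant has dimension less than $t$, we blow up at a density point of $S$ outside this subspace. The new limit is homogeneous and invariant in one more direction. After finitely many steps we reach a pair in which $w$ is a stable cone depending only on $\hat x$, where $x=(\hat x,\check x)\in\mathbb R^{d_0}\times\mathbb R^{d-d_0}$.

In (3.8), take $\varphi=\varphi_0(\hat x)R^{-(d-d_0)/2}\chi(\check x/R)$ with $0\le\chi\in C_c^\infty$ and $\|\chi\|_{L^2}=1$. Integrating $k$ in $\check y$ gives a multiple of $|\hat x-\hat y|^{-d_0-2s}$. We obtain (3.8) in $\mathbb R^{d_0}$, up to an error term whose integrand contains the factor

$$\varphi_0\varphi_0'\,\|\chi-\chi(\cdot+(\check y-\check x)/R)\|_{L^2}^2\le C\varphi_0\varphi_0'\min(1,|x-y|^2/R^2).$$

By (3.6) and dominated convergence, this error vanishes for $R\to\infty$. So $w$ is a stable cone in $\mathbb R^{d_0}$, and Theorem 5.5 gives a contradiction. ∎

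When $\Sigma_{\rm sing}=\emptyset$, the set $\{\bar w>0\}$ has locally finite perimeter in $\Omega$, and each compact subset of $\Omega$ meets only finitely many of its components.

The proof also applies to the underlying free boundary problem. This is the thin one-phase problem for $p=0$ and the fractional Alt–Phillips problem for $p>0$.

**Corollary 6.4.** *Let $p\in[0,1)$. Let $\bar w\ge0$ on $\mathbb R^d$ satisfy $\bar w\in H^s_{\rm loc}(\Omega)$ and $\int\bar w\,(1+|x|)^{-d-2s}dx<\infty$. Suppose $\mathcal D(\bar w,\zeta)\ge0$ for all $\zeta\in H^s(\mathbb R^d)$ with compact support in $\Omega$. Then both statements of Theorem 6.3 hold for $\bar w$, in the same ranges of $s$.*

*Proof.* Fix a ball $\Omega'\Subset\Omega$. Define $w_\epsilon=\bar w+\zeta_\epsilon$, where $\zeta_\epsilon$ minimizes

$$\mathcal E(\bar w,\zeta)+\tfrac12\mathcal E(\zeta,\zeta)+\int_{\Omega'}(\gamma\psi_\epsilon+\ell_\epsilon)(\bar w+\zeta)\,dx+\tfrac12\|\mathcal G*\zeta\|_{L^2}^2$$

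over $\zeta\in\tilde H^s(\Omega')$ with $\bar w+\zeta\ge0$. The proofs of Lemmas 3.2 and 3.3, with the variable $u$ omitted, give $\zeta_\epsilon\to0$ in $H^s$ and (3.1) with $H_\epsilon(x,t)=\ell_\epsilon(t)+a_\epsilon(x)t$. All later arguments use only these two facts and the weighted $L^1$-bound on $w_\epsilon$. ∎
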